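# Annealed MixFlows: nonasymptotic guarantees, and polynomial cost for smooth strongly log-concave targets

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed variational flow (MixFlow) converges in total variation when its map is ergodic and measure-preserving. This guarantee has no rate, and we show that with a Gaussian reference the number of components required can be exponential in the dimension $d$. This work introduces *annealed MixFlows*, which first carry the reference along a path of distributions using frozen random bijections. They retain exact densities and i.i.d. sampling on a space of fixed dimension.

First, we extend the convergence theorem to this family. When the random maps have spectral gaps, we then bound the expected Hellinger error, with a sharp constant for exact maps, and bound the expected $\chi^2$ error for exact maps on sufficiently fine paths. Under the same gap condition, the error due to approximated maps grows as the square root of the flow length, where the earlier bound is linear. Finally, for smooth strongly log-concave targets with condition number $\kappa$ and an approximately known mode, we give an explicit flow with expected $\chi^2$ error $\eta^2$ whose density costs $O(\kappa d^2/\eta^2)$ target evaluations. It requires no training and no ergodicity assumption.

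## 1 Introduction

Computational Bayesian inference usually forces a choice. Markov chain Monte Carlo (MCMC) converges under mild conditions, and does so in polynomial time on well-conditioned targets, but the density of its output is unavailable. Variational inference supplies a density, and with it an estimable evidence lower bound (ELBO), but its accuracy is limited by the chosen family and by nonconvex optimization.

Xu, Chen & Campbell (2023) narrowed this divide with MixFlows, which average $N$ successive pushforwards of a reference $q_0$ under a map $T$. Their main result, Theorem 4.2, states that the average converges to the target $\pi$ in total variation if $q_0\ll\pi$ and $T$ is ergodic and measure-preserving. Their Corollary 4.4 adds an error $O(N\epsilon)$ when the map is computed to accuracy $\epsilon$. Xu & Campbell (2025) later weakened ergodicity to irreducibility by using random maps. These results do not show that a flow of practical size is accurate. In fact, Proposition 5.2 below gives a target of condition number 2 on which all of these measure-preserving families need $e^{\Omega(d)}$ components, whichever Gaussian reference is used.

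**The first contribution** of this work is a stronger convergence theory, for MixFlows whose reference is prepared by $K$ annealing layers. Theorem 4.1 gives convergence as $K+N\to\infty$ under ergodicity and continuity conditions. Its case $K=0$ contains the original theorem for invertible maps. If the $k$th layer preserves $\pi_k$ and has spectral gap $\gamma_k$, and the MixFlow map preserves $\pi$, Theorem 4.2 gives the Hellinger bound
$$
\mathbb E\,H^2(q_{K,N},\pi)\le 4\sum_{k=1}^K \frac{H^2(\pi_{k-1},\pi_k)}{\gamma_k}.
$$
It needs no moment or step size condition, and the constant 4 is optimal. For sufficiently fine paths, Theorem 4.3 gives a bound in $\chi^2$, and hence in Kullback–Leibler (KL) divergence, with a further factor of order $1/N$.

**The second contribution** concerns approximated maps. For independently randomized maps with a gap, and a reference of finite $\chi^2$ divergence, Theorem 4.4 shows that a one-step Hellinger error $\epsilon$ accumulates to $O(\sqrt N\epsilon)$. This order is optimal.

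**The third contribution** is an implementation that reduces the exponential cost to a polynomial one. For smooth strongly log-concave targets with an approximately known mode, Theorem 5.1 attains expected $\chi^2$ error $\eta^2$ using two scalar auxiliary variables. A draw and its density cost $O(\kappa d^2/\eta^2)$ target evaluations, or $\tilde O(\kappa d^{3/2}/\eta^2)$ evaluations of the target and its gradient.

All expectations are over randomness that is drawn once and then frozen, and arithmetic is assumed exact.

**Related work.** The closest results are those of Xu & Campbell (2025). They construct measure-preserving random bijections from involutive MCMC, building on Murray & Elliott (2012) and Neal (2012). They prove convergence without a rate for their time-averaged flows. For their ensemble flow they give a bias–variance bound that involves $\sup q_0/\pi$. Our mixture stage is their backward flow, written as the iteration of one map.

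The idea of annealing with such bijections is due to Neal. He used Hamiltonian dynamics for it (Neal, 2005) and left other MCMC updates as future work (Neal, 2012). The density ratio of our annealing stage has the form of an annealed importance sampling weight (Jarzynski, 1997; Neal, 2001). Complexity bounds for annealing, such as those of Ge, Lee & Lu (2020) and Guo, Tao & Chen (2025), concern normalizing constants and do not provide a tractable density in fixed dimension.

Our proofs borrow from adiabatic theory. Square roots of densities are used in this way by Aharonov & Ta-Shma (2003), and the proof of Theorem 4.1 adapts the gapless argument of Avron & Elgart (1999). The sum displayed above is a nonasymptotic counterpart of the dissipation formula of Sivak & Crooks (2012). The proof of Theorem 4.3 uses operator perturbation in the manner of Lezaud (1998).

## 2 Background

### 2.1 MixFlows

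Let $\mathcal X$ be a Borel subset of a Euclidean space, and let $\pi=p/Z$ be a positive probability density on it, where only $p$ can be evaluated. We identify distributions with their densities. A *map* is a bimeasurable bijection of $\mathcal X$, defined up to null sets, that preserves Lebesgue null sets in both directions. We write $fq$ for the pushforward of $q$ under $f$. The MixFlow with reference $q$ and map $T$ is $N^{-1}\sum_{n=0}^{N-1}T^nq$.

Unmarked norms and inner products are those of $L^2(\mathcal X,\mathrm dz)$. Set
$$
H(q,\pi)=\|\sqrt q-\sqrt\pi\|,\qquad \chi^2(q\|\pi)=\int\frac{(q-\pi)^2}{\pi}.
$$
Recall that $\mathrm{TV}\le H$, $\ 4\,\mathrm{TV}^2\le\chi^2$ and $\mathrm{KL}\le\chi^2$.

### 2.2 Random maps

Every map $f$ induces a unitary operator
$$
U_fw=(w\circ f^{-1})\left(\frac{\mathrm d(f\,\mathrm{Leb})}{\mathrm d\,\mathrm{Leb}}\right)^{1/2},
$$
which satisfies $U_f\sqrt q=\sqrt{fq}$ and $U_{f\circ g}=U_fU_g$. A *random map* is a map that, together with its inverse, is jointly measurable in the state and a random seed. Its *mean operator* is the contraction $M=\mathbb EU_f$.

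**Definition 2.1.** Relative to a positive density $\pi$, a random map $f$

- is *ergodic in mean* if $f\pi=\pi$ almost surely and $M$ fixes only multiples of $\sqrt\pi$;
- has *gap* $\gamma\in(0,1]$ if $\|Mw\|^2\le(1-\gamma)\|w\|^2$ for all $w\perp\sqrt\pi$;
- has *defect* $\epsilon\ge0$ if $\mathbb EH^2(f\pi,\pi)\le\epsilon^2$.

If $f$ preserves $\pi$, then $M(\phi\sqrt\pi)=(Q\phi)\sqrt\pi$, where $Q\phi=\mathbb E[\phi\circ f^{-1}]$ is a Markov kernel. The gap condition is then the usual $L^2(\pi)$ contraction condition for $Q$. For a nonrandom map, ergodicity in mean is ordinary ergodicity. A nonrandom map never has a gap, since its mean operator is unitary.

## 3 Annealed MixFlows

### 3.1 Variational family

Choose positive densities $q_0=\pi_0,\pi_1,\dots,\pi_K=\pi$. Draw independent random maps $f_1,\dots,f_K$, where $f_k$ is designed to preserve $\pi_k$, and set $F=f_K\circ\dots\circ f_1$. The case $K=0$ means that $F$ is the identity and $q_0$ is an arbitrary density.

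Independently, draw i.i.d. copies $t_0,\dots,t_{N-1}$ of a random map $t$ designed to preserve $\pi$. Using a pseudotime variable $s\in[0,1)$, define
$$
T(z,s)=\big(t_{\lfloor Ns\rfloor}(z),\ s+1/N \bmod 1\big),\qquad
q_{K,N}=\frac1N\sum_{n=0}^{N-1}T^n(Fq_0\otimes\mathrm{Unif}).
$$
All seeds are now frozen. Thus $q_{K,N}$ is a MixFlow in the original sense, and the seeds are its variational parameters. We compare it with $\pi\otimes\mathrm{Unif}$, which we also write as $\pi$.

### 3.2 Density evaluation and sampling

Under $q_{K,N}$ the pseudotime is uniform. Given $s$ with $\lfloor Ns\rfloor=j$, the density of $z$ is
$$
\frac1N\sum_{n=0}^{N-1}G_nFq_0,\qquad G_n=t_{j-1}\circ\dots\circ t_{j-n},\tag{1}
$$
with indices taken modulo $N$ and $G_0$ the identity.

Suppose the maps are exactly measure-preserving, and let $p_k\propto\pi_k$. Setting $z_K=z$ and $z_{k-1}=f_k^{-1}(z_k)$, we have
$$
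Fq_0(z)=q_0(z_0)\prod_{k=1}^K\frac{p_k(z_k)}{p_k(z_{k-1})},\qquad
q_{K,N}(z,s)=\frac{p(z)}N\sum_{n=0}^{N-1}\frac{Fq_0}{p}(G_n^{-1}z).
$$
No normalizing constants appear. For approximated maps, Jacobians replace the density ratios.

A density evaluation takes $NK$ inverse annealing layers and $N-1$ inverses of $t$. A draw takes $K$ annealing layers and at most $N-1$ applications of $t$. Together they give an unbiased ELBO estimate.

## 4 Guarantees for annealed MixFlows

All proofs are in Appendix A.

### 4.1 Ergodic maps

We begin with a result that needs no gap and allows nonrandom maps.

**Theorem 4.1.** *Suppose $t$ is ergodic in mean for $\pi$.*

*(a) For fixed $K\ge0$, $\ \mathbb E\,\mathrm{TV}(q_{K,N},\pi)\to0$ as $N\to\infty$.*

*(b) Let $(\pi^\beta)_{\beta\in[0,1]}$ be positive densities from $q_0$ to $\pi$, with $\beta\mapsto\sqrt{\pi^\beta}$ continuously differentiable in $L^2$. Let $f^\beta$ be ergodic in mean for $\pi^\beta$, with mean operator strongly continuous in $\beta$. Take $\pi_k=\pi^{k/K}$ and let $f_k$ have the law of $f^{k/K}$. Then $\mathbb E\,\mathrm{TV}(q_{K,N},\pi)\to0$ as $K+N\to\infty$.*

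Part (a) is essentially the guarantee of Xu, Chen & Campbell (2023) and Xu & Campbell (2025). Part (b) shows that the number of mixture components need not grow at all.

### 4.2 Nonasymptotic bounds

For the rest of this section, $f_k$ has gap $\gamma_k$ and defect $\epsilon_k$ relative to $\pi_k$, and $t$ has gap $\gamma$ and defect $\epsilon$ relative to $\pi$.

**Theorem 4.2.** *Let $K,N\ge1$ and $h_k=H(\pi_{k-1},\pi_k)$. Then*
$$
\big(\mathbb EH^2(q_{K,N},\pi)\big)^{1/2}\le
2\left(\sum_{k=1}^K\frac{(h_k+\epsilon_k)^2}{\gamma_k}\right)^{1/2}
+\left(\sum_{k=1}^K\epsilon_k^2\right)^{1/2}+3\epsilon\sqrt{\frac N\gamma}.
$$
*In particular, if all defects vanish,*
$$
\mathbb EH^2(q_{K,N},\pi)\le4\sum_{k=1}^K\frac{h_k^2}{\gamma_k}.\tag{2}
$$

If a path of Hellinger length $\mathcal L$ is cut into $K$ equal pieces, the right side of (2) is at most $4\mathcal L^2/(K\min_k\gamma_k)$. The ratio $q_0/\pi$, which is typically exponentially large in the dimension, does not enter.

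The next result controls the ELBO gap and quantifies the benefit of mixing.

**Theorem 4.3.** *Let $K,N\ge1$. Suppose all defects vanish and $\pi_{k-1}/\pi_k\le1+\gamma_k/8$ for every $k$. Then*
$$
\mathbb E\chi^2(q_{K,N}\|\pi)\le\frac4{\gamma N}\left(e^{14B}-1\right),\qquad
B=\sum_{k=1}^K\frac{\chi^2(\pi_{k-1}\|\pi_k)}{\gamma_k}.
$$

### 4.3 Approximated maps

The benefit of mixing persists when $t$ is only approximately measure-preserving. The following result includes unannealed MixFlows.

**Theorem 4.4.** *Let $K\ge0$, condition on $F$, and suppose $\chi:=\chi^2(Fq_0\|\pi)^{1/2}$ is finite. Then*
$$
\mathbb E\,\mathrm{TV}(q_{K,N},\pi)\le\frac{\chi}{\sqrt{\gamma N}}+(3+2\chi)\,\epsilon\sqrt{\frac N\gamma}.
$$

For fixed $\chi$ and $\gamma$ and small $\epsilon$, the choice $N=\lceil1/\epsilon\rceil$ gives error $O(\sqrt\epsilon)$. Balancing $N^{-1/2}$ against a linear term $N\epsilon$ would give only $O(\epsilon^{1/3})$.

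**Proposition 4.5.** *(a) The constant 4 in (2) cannot be lowered.*

*(b) There is $c>0$ such that, for every $N\ge2$, there are examples with $K=0$, $q_0=\pi$, $\gamma=1$ and arbitrarily small $\epsilon>0$ in which $\mathbb E\,\mathrm{TV}(q_{0,N},\pi)\ge c\epsilon\sqrt N$.*

### 4.4 Discussion

Theorems 4.2–4.4 do not require the realized map $T$ to be ergodic. Their hypotheses concern one-step averages, which for exact maps are Markov kernels of the kind studied in the MCMC literature.

The hypotheses of Theorem 4.4 differ from those of the earlier linear bound. That bound needs neither randomization nor a gap, while ours needs no Lipschitz control of the intermediate flow densities.

One way to check our hypotheses is as follows. Suppose $|\log(t\pi/\pi)|\le\delta$, so that $t$ has defect $\epsilon=e^{\delta/2}-1$. Pointwise,
$$
|U_t(\phi\sqrt\pi)-(\phi\circ t^{-1})\sqrt\pi|\le\epsilon\,|U_t(\phi\sqrt\pi)|.
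$$
Hence, if the implemented kernel $\phi\mapsto\mathbb E[\phi\circ t^{-1}]$ has norm at most $\lambda<1-\epsilon$ on mean-zero functions in $L^2(\pi)$, then $t$ has gap $1-(\lambda+\epsilon)^2$.

## 5 Metropolized annealed MixFlows

We now verify all hypotheses of Theorem 4.3 for a standard class of targets. Let $\pi\propto e^{-V}$ on $\mathbb R^d$, where $V$ is twice continuously differentiable with minimizer $x^\star$, and assume
$$
mI\preceq\nabla^2V\preceq LI,\qquad |x^\star|^2\le d/L,\qquad \kappa=L/m.\tag{3}
$$
The constants $0<m\le L$ are known. The second condition says that the origin has been placed at an approximate mode.

### 5.1 Annealing path

Set $\tau_k=1+k\Delta$ with $\Delta=(\sqrt{2\kappa}-1)/K$, and let $\mu_k=2L/\tau_k^2$. Define
$$
\pi_k\propto e^{-V_k},\qquad V_k(x)=(1-s_k)V(x)+s_kL|x|^2,\qquad s_k=\frac{\mu_k-m}{2L-m}.
$$
Then $\pi_0=\mathcal N(0,I/(2L))$, $\ \pi_K=\pi$, and $\mu_kI\preceq\nabla^2V_k\preceq2LI$.

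### 5.2 Measure-preserving maps

Each layer starts from a random Lebesgue-preserving involution $\iota$ of a variable $y$ with unnormalized density $\tilde p$. We give two versions.

**Random walk.** Take $y=x$ and $\tilde p=e^{-V_k}$. Draw $\zeta\sim\mathcal N(0,I/(2Ld))$ and $a\sim\mathrm{Unif}[0,2)$, and set
$$
\iota(x)=x+(-1)^{\lfloor a+\langle x,\zeta\rangle/|\zeta|^2\rfloor}\zeta .
$$
This swaps adjacent slabs by translation. For each fixed $x$ the sign is uniform and independent of $\zeta$, so $\iota(x)-x\sim\mathcal N(0,I/(2Ld))$.

**Langevin.** Take $y=(x,\rho)$ and $\tilde p=e^{-V_k(x)-|\rho|^2/2}$. With probability $1/2$, let $\iota$ be the identity. Otherwise let it be one leapfrog step of size $\sqrt{2h}$ followed by $\rho\mapsto-\rho$, where $h$ is the random step size of Qin (2026) described below.

In both versions we append a uniform variable $u\in[0,1)$ and define
$$
J(y,u)=\begin{cases}\big(\iota y,\ u\,\tilde p(y)/\tilde p(\iota y)\big)&\text{if }u\,\tilde p(y)<\tilde p(\iota y),\\(y,u)&\text{otherwise.}\end{cases}
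$$
In the coordinates $(y,u\tilde p(y))$, the augmented target is uniform under the graph of $\tilde p$. There $J$ replaces $y$ by $\iota y$ exactly when the new point is also under the graph. So $J$ is a measure-preserving involution.

Let $S$ add independent uniform shifts modulo 1 to $u$ and, in the Langevin version, to each $\Phi(\rho_i)$, where $\Phi$ is the standard normal distribution function. With $S'$ an independent copy of $S$, set
$$
f_k=S'\circ J\circ S .
$$
All the densities $\pi_k$ are augmented with these independent auxiliary variables.

### 5.3 Cost

We use two known spectral gap bounds. Consider a twice continuously differentiable potential with Hessian between $m'I$ and $L'I$, and let $\kappa'=L'/m'$. Below, $c$ is a positive absolute constant.

- Random walk Metropolis with proposal covariance $I/(L'd)$ has norm at most $1-c/(\kappa'd)$ on mean-zero square-integrable functions (Andrieu, Lee, Power & Wang, 2024, Theorem 1).
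- The Metropolis-adjusted Langevin algorithm, with step size drawn at each iteration from a suitable uniform law depending on $m',L',d$, has right spectral gap at least $c/\big(\kappa'\sqrt{d(1+\log d+\log\kappa')}\big)$ (Qin, 2026). Only the Langevin version relies on this preprint.

Accordingly, with $C_0$ a sufficiently large absolute constant, set
$$
R=C_0d\quad\text{(random walk)},\qquad R=C_0\sqrt{d\log(e\kappa d)}\quad\text{(Langevin)}.
$$
Let $t$ be the composition of $\lceil2\kappa R\rceil$ independent copies of $f_K$.

**Theorem 5.1.** *There is an absolute constant $C$ such that, under (3), for all $K\ge C\kappa dR$ and $N\ge1$,*
$$
\mathbb E\,\mathrm{KL}(q_{K,N}\|\pi)\le\mathbb E\chi^2(q_{K,N}\|\pi)\le\frac{C\kappa dR}{KN}.
$$
*In particular, for $\eta\in(0,1]$, the choices $K=\lceil C\kappa dR\rceil$ and $N=\lceil\eta^{-2}\rceil$ give $\mathbb E\chi^2\le\eta^2$ and $\mathbb E\,\mathrm{TV}\le\eta/2$. A draw then costs $O(\kappa R(d+\eta^{-2}))$ evaluations, and a density costs $O(\kappa dR/\eta^2)$ evaluations. These are evaluations of $V$ in the random walk version, and of $V$ and $\nabla V$ in the Langevin version.*

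Without annealing, no choice of measure-preserving maps and Gaussian reference achieves polynomial cost.

**Proposition 5.2.** *Let $\nu(y)\propto\exp(-y^2/2+\cos(y)/3)$ on $\mathbb R$, so that $\nu^{\otimes d}$ satisfies (3) with $\kappa=2$. There is an absolute constant $\alpha>0$ with the following property. Let $\bar\pi$ be any augmented target with $x$-marginal $\nu^{\otimes d}$, and let $q_0$ have a Gaussian $x$-marginal. If $q$ is any mixture of $N$ pushforwards of $q_0$ under $\bar\pi$-preserving maps, then*
$$
\mathrm{TV}(q,\bar\pi)\ge\frac\alpha2-Ne^{-\alpha^2d/2},\qquad
\mathrm{KL}(q\|\bar\pi)\ge2\alpha^2d-\log N .
$$

This covers measure-preserving MixFlows and all four families of Xu & Campbell (2025), even with an optimally tuned full-covariance Gaussian reference. Like their convergence theorems, it concerns the joint distribution, whose density is the tractable one.

The exponent of $\eta$ in the density cost is the best possible. For any family with exact densities and $X\sim q$, the estimate $\hat Z=p(X)/q(X)$ satisfies $\mathbb E|\hat Z/Z-1|\le2\,\mathrm{TV}(q,\pi)$. Ge, Lee & Lu (2020, Theorem 5.1) show that estimating $Z$ to relative error $\eta$ with probability above $3/4$ takes $\Omega(d^{1-b}\eta^{-(2-b)})$ value or gradient queries. This holds for $\kappa=3$, every fixed $b>0$ and all large $d$. It therefore bounds the combined cost of constructing $q$, drawing from it and evaluating it.

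## 6 Conclusion

This work extended the MixFlow convergence theorem to annealed references and, for random maps with spectral gaps, made it quantitative. On smooth strongly log-concave targets with an approximately known mode, the worst-case cost falls from exponential to polynomial in the dimension.

The results are theoretical, and the constants in Theorem 5.1 are large. We do not claim that its exponents of $d$ and $\kappa$ are optimal. We have not analyzed floating-point error, nor verified the gap condition for uncorrected leapfrog maps.

## A Proofs

Each of $\mathrm{TV}$, $H^2$ and $\chi^2$ between $q_{K,N}$ and the target is the average over $j$ of the same divergence between (1) and $\pi$. For each $j$, the maps $t_{j-1},\dots,t_{j-N+1}$ are i.i.d. It therefore suffices to bound the expected divergence of (1) for one $j$.

Write $\psi=\sqrt\pi$ and $\psi_k=\sqrt{\pi_k}$, and let $M$ and $M_k$ be the mean operators of $t$ and $f_k$. Let $F_k=f_k\circ\dots\circ f_1$ and $v_k=\mathbb E\sqrt{F_kq_0}$. By independence,
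$$
v_0=\psi_0,\qquad v_k=M_kv_{k-1},\qquad \mathbb EH^2(F_kq_0,\pi_k)=2-2\langle v_k,\psi_k\rangle.\tag{4}
$$
Also $v_k\ge0$ and $\|v_k\|\le1$.

For a fixed density $q$ with $\chi^2(q\|\pi)<\infty$, put
$$
\xi=\frac{q-\pi}{\psi},\qquad \bar\xi=\frac1N\sum_{n=0}^{N-1}U_{G_n}\xi .
$$
Then $\xi\perp\psi$ and $\|\xi\|^2=\chi^2(q\|\pi)$. Unitarity and independence give
$$
\mathbb E\|\bar\xi\|^2=\frac1{N^2}\sum_{i,n=0}^{N-1}\langle\xi,M^{|i-n|}\xi\rangle.\tag{5}
$$
Since $q=\pi+\psi\xi$, we have $G_nq=G_n\pi+(U_{G_n}\psi)(U_{G_n}\xi)$. Hence
$$
\frac1N\sum_nG_nq-\pi=\psi\bar\xi+\frac1N\sum_n\Big[(G_n\pi-\pi)+(U_{G_n}\psi-\psi)\,U_{G_n}\xi\Big].\tag{6}
$$
If $t$ preserves $\pi$, the bracket vanishes and the $\chi^2$ divergence of the mixture equals $\|\bar\xi\|^2$.

### Proof of Theorem 4.1

(a) Suppose first that the reference $q$ is fixed and has finite $\chi^2$ divergence. The mean ergodic theorem for Hilbert space contractions gives $n^{-1}\sum_{i<n}M^i\xi\to0$, because $\xi$ is orthogonal to the fixed space of $M$. The right side of (5) equals
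$$
-\frac{\|\xi\|^2}N+\frac2{N^2}\sum_{n=1}^N\sum_{i<n}\langle\xi,M^i\xi\rangle,
$$
and so tends to zero.

Densities with finite $\chi^2$ divergence are dense in total variation among all densities, and averaging pushforwards does not increase total variation. The conclusion therefore holds for every $q$. Apply it to $q=Fq_0$ conditionally on $F$, and use dominated convergence.

(b) Let $\psi^\beta=\sqrt{\pi^\beta}$, with derivative $\dot\psi^\beta$, and let $M^\beta$ be the mean operator of $f^\beta$. Since $\|\psi^\beta\|=1$, we have $\dot\psi^\beta\perp\psi^\beta$. A Hilbert space contraction and its adjoint have the same fixed vectors, so $\dot\psi^\beta$ lies in the closure of the range of $I-M^\beta$.

Fix $\delta>0$. By continuity and compactness, there are a partition of $[0,1]$ into intervals $I_1,\dots,I_r$ and vectors $\zeta_1,\dots,\zeta_r$ such that
$$
\|\dot\psi^\beta-(I-M^\beta)\zeta_i\|\le\delta\qquad\text{for }\beta\in I_i .
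$$
Put $\Gamma_k=M_K\cdots M_k$, where $M_0=M^0$. From $M_k\psi_k=\psi_k$ and (4),
$$
v_K-\psi_K=-\sum_{k=1}^K\Gamma_k(\psi_k-\psi_{k-1}).
$$
If $(k-1)/K\in I_i$, then $\psi_k-\psi_{k-1}$ is within $(\delta+o(1))/K$ of $(I-M_{k-1})\zeta_i/K$, uniformly in $k$ as $K\to\infty$. Moreover, $\Gamma_k(I-M_{k-1})=\Gamma_k-\Gamma_{k-1}$ telescopes over each interval. Therefore
$$
\|v_K-\psi_K\|\le\delta+o(1)+\frac2K\sum_{i=1}^r\|\zeta_i\| .
$$
As $\delta$ is arbitrary, (4) gives $\mathbb EH^2(Fq_0,\pi)\to0$.

Since $t$ preserves $\pi$, we have $\mathrm{TV}(q_{K,N},\pi)\le\mathrm{TV}(Fq_0,\pi)$. Convergence as $K\to\infty$ is thus uniform in $N$, and part (a) handles the finitely many remaining values of $K$. ∎

### Proof of Theorem 4.2

Define
$$
D_k=1-\langle v_k,\psi_k\rangle,\qquad X=\sqrt{2D_K},\qquad
A=\sum_k\frac{(h_k+\epsilon_k)^2}{\gamma_k},\qquad \mathcal E=\sum_k\epsilon_k^2 .
$$
By unitarity, $\|U_{f_k}^*\psi_k-\psi_k\|=\|U_{f_k}\psi_k-\psi_k\|$. The defect bound therefore gives
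$$
\|M_k^*\psi_k-\psi_k\|\le\epsilon_k,\qquad 1-\langle M_k\psi_k,\psi_k\rangle\le\epsilon_k^2/2.\tag{7}
$$
Write $v_{k-1}=a_k\psi_k+w_k$ with $w_k\perp\psi_k$, and note that $0\le a_k\le1$. By (4) and (7),
$$
D_k-D_{k-1}=\langle v_{k-1},\psi_{k-1}-M_k^*\psi_k\rangle
\le\frac{\epsilon_k^2}2+(h_k+\epsilon_k)\|w_k\|.\tag{8}
$$

We control $w_k$ through the loss of norm at step $k$. Since $I-M_k^*M_k$ is positive semidefinite,
$$
|w|_k=\big(\|w\|^2-\|M_kw\|^2\big)^{1/2}
$$
is a seminorm. By (7), $|\psi_k|_k^2\le1-\langle M_k\psi_k,\psi_k\rangle^2\le\epsilon_k^2$. The gap condition and the triangle inequality then give
$$
\sqrt{\gamma_k}\,\|w_k\|\le|w_k|_k\le|v_{k-1}|_k+\epsilon_k .
$$
The losses telescope, and their total is bounded by the final error:
$$
\sum_k|v_{k-1}|_k^2=1-\|v_K\|^2\le1-(1-D_K)^2\le X^2 .
$$
Sum (8), using $D_0=0$ and the Cauchy–Schwarz inequality, to obtain
$$
X^2-\mathcal E\le2\sqrt A\,\big(X+\sqrt{\mathcal E}\big).
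$$
Factoring the left side gives
$$
\big(\mathbb EH^2(Fq_0,\pi)\big)^{1/2}=X\le2\sqrt A+\sqrt{\mathcal E}.\tag{9}
$$

Now apply (9) to the constant path at $\pi$ and the $n$ independent factors of $G_n$. This yields
$$
\big(\mathbb EH^2(G_n\pi,\pi)\big)^{1/2}\le2\epsilon\sqrt{n/\gamma}+\epsilon\sqrt n\le3\epsilon\sqrt{N/\gamma}.\tag{10}
$$
By unitarity and the triangle inequality, $H(G_nFq_0,\pi)\le H(Fq_0,\pi)+H(G_n\pi,\pi)$. Minkowski's inequality gives the stated bound for each component of (1). Convexity of $H^2$ gives it for the mixture. ∎

### Proof of Theorem 4.3

Let $\lambda=\sqrt{1-\gamma}$. Since $t$ preserves $\pi$, the operator $M$ leaves $\psi^\perp$ invariant and has norm at most $\lambda$ there. Equation (5) gives the familiar variance bound
$$
\mathbb E\|\bar\xi\|^2\le\frac{1+\lambda}{1-\lambda}\,\frac{\|\xi\|^2}N\le\frac{4\|\xi\|^2}{\gamma N}.
$$
After conditioning on $F$, it remains to show that $1+\mathbb E\chi^2(Fq_0\|\pi)\le e^{14B}$.

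Define
$$
r_k=\frac{\pi_{k-1}}{\pi_k},\qquad \omega_k=\frac{F_kq_0}{\pi_k},\qquad g_k=\mathbb E\omega_k^2,\qquad Q_k\phi=\mathbb E[\phi\circ f_k^{-1}].
$$
Measure preservation gives $\omega_k=(r_k\omega_{k-1})\circ f_k^{-1}$. Hence $g_0=1$ and, by independence, $g_k=Q_k(r_k^2g_{k-1})$. Because $\|r_k^{1/2}g_{k-1}\|_{L^2(\pi_k)}=\|g_{k-1}\|_{L^2(\pi_{k-1})}$, taking adjoints gives
$$
\|g_k\|_{L^2(\pi_k)}\le\|r_k^{3/2}Q_k^*\|_{L^2(\pi_k)\to L^2(\pi_k)}\,\|g_{k-1}\|_{L^2(\pi_{k-1})}.\tag{11}
$$

Fix $k$ and use $L^2(\pi_k)$ norms for the rest of the proof. Write $r=r_k$ and $c_k=\|r-1\|^2=\chi^2(\pi_{k-1}\|\pi_k)$. From $0\le r\le1+\gamma_k/8\le9/8$ and $\pi_k(r)=1$, we get
$$
r^3-1\le\frac{\gamma_k}2,\qquad \|r^3-1\|^2\le12c_k,\qquad
0\le\pi_k(r^3-1)=\pi_k\big((r-1)^2(r+2)\big)\le4c_k .
$$
For a unit vector $\phi$, write $Q_k^*\phi=a+y$, where $a=\pi_k(\phi)$ and $y$ has mean zero. The adjoint has the same norm as $Q_k$ on mean-zero functions, so $\|y\|^2\le(1-\gamma_k)(1-a^2)$. It follows that $a^2+\|y\|^2\le1-\gamma_k\|y\|^2$. Thus
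$$
\begin{aligned}
\pi_k\big(r^3(a+y)^2\big)&=a^2+\|y\|^2+\pi_k\big((r^3-1)(a+y)^2\big)\\
&\le1+4c_k+2\sqrt{12c_k}\,\|y\|-\frac{\gamma_k}2\|y\|^2\\
&\le1+\frac{28c_k}{\gamma_k}.
\end{aligned}
$$
The operator norm in (11) is therefore at most $e^{14c_k/\gamma_k}$. Iterating,
$$
1+\mathbb E\chi^2(Fq_0\|\pi)=\pi(g_K)\le\|g_K\|_{L^2(\pi)}\le e^{14B}.\qquad∎
$$

### Proof of Theorem 4.4

Take $q=Fq_0$, so that $\|\xi\|=\chi$. Let $\lambda=\sqrt{1-\gamma}$, and let $\Pi$ be the orthogonal projection onto $\psi^\perp$. We have $\|M^i\xi\|\le\chi$ and $\|\Pi M\psi\|\le\|M\psi-\psi\|\le\epsilon$. Splitting $M^i\xi$ along $\psi$ and $\psi^\perp$ gives
$$
\|\Pi M^{i+1}\xi\|\le\lambda\|\Pi M^i\xi\|+\chi\epsilon .
$$
Since $1-\lambda\ge\gamma/2$, it follows that $\langle\xi,M^i\xi\rangle\le\chi^2(\lambda^i+2\epsilon/\gamma)$. By (5),
$$
\mathbb E\|\bar\xi\|^2\le\frac{\chi^2}\gamma\left(\frac4N+2\epsilon\right)
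\le\frac{\chi^2}\gamma\left(\frac2{\sqrt N}+\frac{\epsilon\sqrt N}2\right)^2 .
$$
By Cauchy–Schwarz, the $L^1$ norm of (6) is at most
$$
\|\bar\xi\|+\frac{2+\chi}N\sum_nH(G_n\pi,\pi).
$$
Take expectations, apply (10) and divide by 2. The result is $\chi/\sqrt{\gamma N}+(3+7\chi/4)\,\epsilon\sqrt{N/\gamma}$, which implies the claim. ∎

### Proof of Proposition 4.5

For a univariate Gaussian with distribution function $\Psi$, call the map $x\mapsto\Psi^{-1}(\Psi(x)+b\bmod1)$, with $b$ uniform, a *rotation*. It preserves that Gaussian and sends each fixed point to a draw from it, as does its inverse. Its mean operator is the orthogonal projection onto the square root of the Gaussian density.

(a) Take $N=1$ and $\pi_k=\mathcal N(k\theta,1)$. Let $f_k$ be the identity with probability $\lambda$ and a rotation for $\pi_k$ otherwise. Then $\gamma_k=1-\lambda^2$ and $\langle\psi_i,\psi_j\rangle=e^{-(i-j)^2\theta^2/8}$.

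Cut $\{1,\dots,K\}$ after each index at which a rotation occurs, and let $\ell_1,\ell_2,\dots$ be the block lengths. Expanding the product of mean operators gives
$$
\langle v_K,\psi_K\rangle=\mathbb E\exp\Big(-\frac{\theta^2}8\sum_b\ell_b^2\Big).
$$
Indices $i$ and $j$ share a block with probability $\lambda^{|i-j|}$. Hence
$$
\lim_{\theta\to0}\frac{\mathbb EH^2(Fq_0,\pi)}{\sum_kh_k^2/\gamma_k}
=\frac{1-\lambda^2}K\sum_{i,j=1}^K\lambda^{|i-j|}.
$$
This tends to $(1+\lambda)^2$ as $K\to\infty$. Now let $\lambda\to1$.

(b) Take $q_0=\pi=\mathcal N(0,1)$. Let $t$ consist of a rotation, the translation by $\theta>0$, and an independent rotation. It has gap 1 and defect $\epsilon=\theta/2$.

For fixed $z$, the change of variables formula gives
$$
\frac{G_n\pi}{\pi}(z)=\exp\big(\theta(Y_1+\dots+Y_n)-n\theta^2/2\big).
$$
Here $Y_i$ is the point on the backward trajectory of $z$ just before the $i$th inverse translation. Each $Y_i$ is the output of a fresh inverse rotation, so the $Y_i$ are i.i.d. standard normal. By Fatou's lemma,
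$$
\liminf_{\theta\to0}\frac{\mathbb E\,\mathrm{TV}(q_{0,N},\pi)}{\epsilon}\ge
\mathbb E\Big|\frac1N\sum_{n=0}^{N-1}(Y_1+\dots+Y_n)\Big| .
$$
The variable inside the absolute value is centered Gaussian with variance $(N-1)(2N-1)/(6N)\ge N/8$. ∎

### Proof of Theorem 5.1

All implied constants are absolute.

*Gaps.* The map $f_k^{-1}$ has the same law as $f_k$. The shifts $S$ and $S'$ resample the auxiliary variables, and $J$ performs a Metropolis step. Thus $Q_k\phi=P_k\bar\phi$, where $\bar\phi$ is the average of $\phi$ over the auxiliary variables. The kernel $P_k$ is either random walk Metropolis or the lazy randomized Langevin kernel for $\pi_k$. Laziness makes the latter positive semidefinite and halves its right spectral gap.

The Hessian bounds on $V_k$ have ratio $\tau_k^2\le2\kappa$. By the two cited results, $f_k$ therefore has gap
$$
\gamma_k=\frac1{R\tau_k^2}.
$$
Consequently $t$ has gap $1-(1-1/(2\kappa R))^{\lceil2\kappa R\rceil}\ge1/2$.

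*Moments.* Let $W=L|x|^2-V$, so that $V_k=V+s_kW$ and $LI\preceq\nabla^2W\preceq2LI$. Let $x_k$ minimize $V_k$. Comparing $V_k(x_k)$ with $V_k(x^\star)$ shows that $|x_k|\le|x^\star|$. Integration by parts gives
$$
d=\pi_k\big(\langle\nabla V_k,x-x_k\rangle\big)\ge\mu_k\,\pi_k(|x-x_k|^2).
$$
Since $|\nabla W(0)|\le L|x^\star|$, we have $|\nabla W(x)|\le3L|x^\star|+2L|x-x_k|$. Therefore
$$
\pi_k(|\nabla W|^2)\le18Ld+\frac{8L^2d}{\mu_k}\le22Ld\tau_k^2.\tag{12}
$$
Strong convexity gives $W-\inf W\le|\nabla W|^2/(2L)$, so $\pi_k(W)-\inf W\le11d\tau_k^2$.

*Step condition.* For large $C$ we have $\Delta\le1$, and hence $\tau_k\le2\tau_{k-1}$. Then
$$
\delta_k:=s_{k-1}-s_k\le2(\tau_{k-1}^{-2}-\tau_k^{-2})\le\frac{32\Delta}{\tau_k^{3}}.
$$
The density ratio is $r_k=e^{-\delta_kW}/\pi_k(e^{-\delta_kW})$. By Jensen's inequality and $\Delta\tau_k\le2\kappa/K$,
$$
\log r_k\le\delta_k\big(\pi_k(W)-\inf W\big)\le\frac{352\,\Delta d}{\tau_k}\le\frac{704\,\kappa dR}K\,\gamma_k .
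$$
For large $C$ this is at most $\gamma_k/16$, so $r_k\le1+\gamma_k/8$.

*The sum $B$.* A $\mu_k$-strongly log-concave distribution satisfies the Poincaré inequality with constant $1/\mu_k$. Using $\nabla r_k=-\delta_kr_k\nabla W$, the bound $r_k\le9/8$ and (12),
$$
\chi^2(\pi_{k-1}\|\pi_k)=\mathrm{Var}_{\pi_k}(r_k)\le\frac{2\delta_k^2}{\mu_k}\,\pi_k(|\nabla W|^2)=O\!\left(\frac{\Delta^2d}{\tau_k^2}\right).
$$
Hence $B=O(K\Delta^2dR)=O(\kappa dR/K)$. For large $C$ we have $14B\le1$, so $e^{14B}-1\le28B$. Theorem 4.3 now gives the error bound, after enlarging $C$ if necessary.

Each layer and its inverse use $O(1)$ evaluations. By Section 3.2, a draw costs $O(K+N\kappa R)$ evaluations and a density costs $O(NK)$. ∎

### Proof of Proposition 5.2

Let $\alpha$ be the infimum of $\mathrm{TV}(g,\nu)$ over univariate Gaussians $g$. Weak limits of Gaussians are Gaussian, possibly degenerate, and $\nu$ is not Gaussian. Thus $\alpha>0$. Write $q=\sum_{n=1}^Nw_nG_nq_0$, where the $G_n$ are now arbitrary $\bar\pi$-preserving maps.

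Every coordinate $x_i$ is Gaussian under $q_0$, so there is a set $E_i$ with $q_0(x_i\in E_i)-\nu(E_i)\ge\alpha$. Define
$$
Y=\frac1d\sum_{i=1}^d\big(1_{E_i}(x_i)-\nu(E_i)\big),\qquad E=\{Y\ge\alpha/2\}.
$$
Since $Y\le1$ and its mean under $q_0$ is at least $\alpha$, we have $q_0(E)\ge\alpha/2$. Hoeffding's inequality gives $\bar\pi(E)\le e^{-\alpha^2d/2}$. The set $\bigcup_nG_n(E)$ therefore has $q$-probability at least $\alpha/2$ and $\bar\pi$-probability at most $Ne^{-\alpha^2d/2}$. This proves the first bound.

For the second, data processing, the product form of $\nu^{\otimes d}$ and Pinsker's inequality give $\mathrm{KL}(q_0\|\bar\pi)\ge2\alpha^2d$. Each $G_n$ leaves this divergence unchanged, and $G_nq_0\le q/w_n$ whenever $w_n>0$. Hence
$$
\mathrm{KL}(q_0\|\bar\pi)=\sum_nw_n\mathrm{KL}(G_nq_0\|\bar\pi)
=\mathrm{KL}(q\|\bar\pi)+\sum_nw_n\mathrm{KL}(G_nq_0\|q)
\le\mathrm{KL}(q\|\bar\pi)+\log N.\qquad∎
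$$
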